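# NONPARAMETRIC ESTIMATION UNDER MULTIPLICATIVE NOISE OF UNKNOWN LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sample $Y_i=X_iU_i$ is observed. The law of the noise $U_i$ depends analytically on an unknown parameter and has enough moments. The law of $X_i$ is restricted only by its behaviour at zero and at infinity. We determine the exponent of the local minimax length of confidence sets for a real noise parameter, at every signal law. The exponent is explicit in terms of the complex zeros of the Mellin transform of the noise. The lower bound requires a growth condition, which holds for ordinary smooth noise and for light-tailed additive scale families. For noise $1+a\xi$ with $\xi$ bounded and nondegenerate, no signal law in a sufficiently regular class prevents a polynomial local rate. Among additive errors $\zeta$ with $\mathbb E\exp(|\zeta|^q)<\infty$ for some $q>1$, only the Gaussian lacks this property. A pointwise version covers vector parameters. For uniform noise on $[1-a,1+a]$, under smoothness, decay and a nonvanishing condition on the Mellin transform of the signal, we obtain global minimax rates for $a$, the density and the survival function. Not knowing $a$ leaves the density rate unchanged and slows the survival function rate.

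**AMS Subject Classification** 62G07 – 62G15 – 62C20

**Keywords.** Mellin transform. Minimax rate. Multiplicative noise. Semiparametric deconvolution.

## 1. Introduction

Suppose that we observe

$$Y_i=X_iU_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $(X_i)$ and $(U_i)$ are independent i.i.d. sequences of positive variables. The distribution function $F$ of $X_1$ is unknown, and the law of $U_1$ is known only up to a parameter $\theta$. No noise sample and no repeated measurement is available. The leading case is an error proportional to the signal, $U=1+a\xi$, with known shape $\xi$ and unknown level $a$. Taking logarithms shows that (1.1) also contains additive deconvolution.

Comte and Dion [2016] estimate the density and the survival function of $X$ when $U$ is uniform on $[1-a,1+a]$ and $a$ is known. They propose the model for data masking, following Sinha et al. [2011]. For unknown $a$, they note a lack of identifiability and turn to auxiliary data. There is indeed an obstruction: cutting $[1-a,1+a]$ into pieces in geometric progression writes $U$ as the product of a discrete variable and a narrower uniform noise. However, this produces only isolated alternative levels. We ask how much one sample reveals about the noise, and what estimating it costs for the signal.

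Most work on unknown multiplicative noise uses a second sample, see Brenner Miguel et al. [2023] and Johannes and Siebel [2026]. With one sample and additive noise, Matias [2002] and Butucea and Matias [2005] estimate the scale of Gaussian or stable errors, under restrictions on the signal, at logarithmic rates. Kim and Sen [2026] also obtain a logarithmic minimax rate for the largest Gaussian component of a law. Delaigle and Hall [2016] rely on symmetry of the noise and asymmetry of the signal. Gassiat et al. [2022] rely on the dependence structure of multivariate data.

Our starting point is that $\mathbb EU^s=0$ forces $\mathbb EY^s=0$, whenever the latter is defined. The use of such zeros is not new. Real spectral zeros identify blurs in image processing (Cannon [1976]), and Xiao et al. [2026] use them in independent component analysis. Moment conditions that eliminate a mixing law are the subject of Bonhomme [2012]. For known noise, Belomestny and Goldenshluger [2020, 2021] develop inversion in the complex domain. We show that, at the level of rate exponents, the complex zeros carry *all* the local information on $\theta$, and we compute how much they carry.

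Write $M_F(s)=\mathbb EX^s$ and $\Phi_\theta(s)=\mathbb EU^s$, and expand

$$\frac{M_F(s)\Phi_\theta(s)}{\Phi_{\theta+\delta}(s)}=\sum_{k\ge0}\delta^kH_k(s). \tag{1.2}$$

The left side is the transform that a signal would need in order to imitate the data at the parameter $\theta+\delta$. A non-real pole of $H_k$ obstructs this imitation at order $\delta^k$. A pole at $s$ can be detected with accuracy about $n^{-\rho(s)}$, for an explicit function $\rho\le1/2$. Under assumptions (A1) and (A2) below, Theorem 2.2 shows that the optimal local exponent is

$$\kappa=\sup\Big\{\frac{\rho(s)}k:\ k\ge1,\ s\text{ is a non-real pole of }H_k\Big\},\qquad \sup\emptyset=0. \tag{1.3}$$

The formula holds at every signal law of the class, including laws that share zeros with the noise. It also counts zeros at which $\mathbb E|X^s|=\infty$. Smoothness of the density at the origin continues $M_F$ to these points, and the continuation can be estimated.

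This last feature is decisive for uniform noise, whose zeros lie on $\Re s=-1$, out of reach of ordinary moments when the density is positive at zero. Take densities with $\beta$ derivatives that satisfy the decay and nonvanishing conditions (3.1). Theorem 3.1 gives the minimax quadratic risks $n^{-2\beta/(2\beta+1)}$ for $a$ and for the survival function, and $n^{-2\beta/(2\beta+3)}$ for the density.

Section 2 presents the general results. They are local in $\theta$ and determine exponents, not logarithmic factors. Section 3 treats uniform noise globally and up to constants. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Estimation of the noise parameter

**2.1. Notations and assumptions.** Laws on $(0,\infty)$ are identified with their distribution functions, and $\overline F=1-F$. The law of $Y_1$ is $P_{\theta,F}$, and $\widehat P_n$ is the empirical law. The norm of $\mathbb L^2(\mathbb R^+)$ is $\|\cdot\|$. The order of vanishing of a function at $s$ is $\operatorname{ord}_s$. Constants $C$ may change from line to line.

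Fix $\gamma,\gamma_+>0$ and a finite, possibly empty, set $\mathcal J\subset(0,\gamma)$. Put

$$\gamma_0=\min(\mathcal J\cup\{\gamma\}),\qquad \sigma=2\gamma-\gamma_0,\qquad S=\{s\in\mathbb C:-\gamma<\Re s<\gamma_+\}.$$

Let $\mathcal F_B$ be the set of laws $F$ for which there is a function $\pi_F(x)=\sum_{j\in\mathcal J}c_jx^j$, necessarily unique, such that

$$[F]:=\sum_{j\in\mathcal J}|c_j|+\sup_{x>0}x^{-\gamma}|F(x)-\pi_F(x)|+\sup_{x>0}x^{\gamma_+}\overline F(x)<B .$$

If $\mathcal J=\emptyset$, this is only a bound on the two tails. The choice $\mathcal J=\{1,\dots,\beta\}$, $\gamma=\beta+1$ covers densities with $\beta$ bounded derivatives near zero. For $F\in\mathcal F_B$, the formula

$$M_F(s)=1+s\int_1^\infty x^{s-1}\overline F(x)dx-s\int_0^1x^{s-1}(F-\pi_F)(x)dx-\sum_{j\in\mathcal J}\frac{c_js}{s+j} \tag{2.1}$$

continues $\mathbb EX^s$ meromorphically to $S$, with at most simple poles at the points $-j$.

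Until Section 2.5, the parameter ranges over an open interval $\Theta$. We use two assumptions.

**(A1)** The functions $\theta\mapsto\Phi_\theta(-\gamma)$ and $\theta\mapsto\Phi_\theta(\gamma_+)$ are locally bounded. The map $(\theta,s)\mapsto\Phi_\theta(s)$ is analytic on $\Theta\times S$. Each derivative in $\theta$ is bounded on $S$ by a power of $2+|s|$, locally uniformly in $\theta$.

**(A2)** At the parameter $\theta$ under study, for each $j\ge1$ and each compact interval $I\subset(-\gamma,\gamma_+)$,

$$\iint_{I+i[t-1,t+1]}\log^+\Big|\frac{\partial_\theta^j\Phi_\theta}{\Phi_\theta}\Big|=O(\log|t|)\qquad\text{as }|t|\to\infty,$$

where the integral is with respect to area.

Assumption (A1) excludes noise with heavier tails than the remainders allowed for the signal. Assumption (A2) is used only for lower bounds.

**Proposition 2.1.**

*(i) If $|\xi|\le1$, the family $U=1+a\xi$, $0<a<1$, satisfies (A1).*

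*(ii) Under (A1), assumption (A2) holds if, for some $A>0$ and all large $|t|$,*

$$\max_{|v|\le A}|\Phi_\theta(i(t+v))|\ge|t|^{-A}. \tag{2.2}$$

*This is the case in (i) when $\xi$ has a piecewise polynomial density.*

*(iii) If $\zeta$ is nondegenerate and $\mathbb E\exp(|\zeta|^q)<\infty$ for some $q>1$, the family $U=e^{\theta\zeta}$, $\theta>0$, satisfies (A1) and (A2).*

The Taylor coefficients $H_k$ in (1.2) are meromorphic on $S$. Their non-real poles are zeros of $\Phi_\theta$. Since $\Phi_\theta>0$ on the real axis, their real poles are simple and lie in $-\mathcal J$. For $s\in S$, set

$$\rho^*(s)=\min\Big\{\frac{\gamma+\Re s}{\sigma},\ 1-\frac{\Re s}{\gamma_+}\Big\},\qquad \rho(s)=\min\Big\{\frac12,\rho^*(s)\Big\}.$$

We define $\kappa=\kappa(\theta,F)$ by (1.3), with poles taken in $S$.

**2.2. Estimation strategy.** We compare laws through the distance

$$d(P,Q)^2=\int_0^\infty\Big[\big(\sqrt{P}-\sqrt{Q}\big)^2(x)+\big(\sqrt{\overline P}-\sqrt{\overline Q}\big)^2(x)\Big]\frac{dx}{\pi x(1+\log^2x)},$$

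which metrizes weak convergence on $(0,\infty)$. An empirical frequency $\widehat p$ with mean $p$ satisfies $\mathbb E(\sqrt{\widehat p}-\sqrt p)^2\le(1-p)/n$. Hence, for a sample from any law $Q$,

$$\mathbb E\,d(\widehat P_n,Q)^2\le1/n. \tag{2.3}$$

Fix $\alpha\in(0,1)$. In the spirit of the neighbourhood method of Donoho [1988], let

$$\mathcal M_{\theta'}=\{P_{\theta',F'}:F'\in\mathcal F_B\},\qquad \widehat C_n=\{\theta'\in\Theta:\ d(\widehat P_n,\mathcal M_{\theta'})\le(n\alpha)^{-1/2}\}. \tag{2.4}$$

By (2.3) and Markov's inequality, $\widehat C_n$ has coverage at least $1-\alpha$ on $\Theta\times\mathcal F_B$, for every $n$. Its construction requires no knowledge of the zeros.

**2.3. The optimal exponent.** Given $(\theta,F)\in\Theta\times\mathcal F_B$, let

$$V_\epsilon=\{(\theta',F')\in\Theta\times\mathcal F_B:\ |\theta'-\theta|<\epsilon,\ d(F',F)<\epsilon\}.$$

Let $\mathcal L_n(\epsilon)$ be the infimum of $\sup_{V_\epsilon}\mathbb E\operatorname{Leb}(\widetilde C)$ over all confidence sets $\widetilde C$ with coverage at least $1-\alpha$ on $V_\epsilon$.

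**Theorem 2.2.** *Assume (A1), and let $F$ be any law in $\mathcal F_B$.*

*(i) For $0<u<\kappa$, there are $\epsilon>0$, $C$ and an integer $k$ such that $\widehat C_n\cap(\theta-\epsilon,\theta+\epsilon)$ is covered by $k$ intervals of random length $\ell_n$, with*

$$\sup_{V_\epsilon}\mathbb E\,\ell_n\le Cn^{-u}.$$

*If some $H_k$ has a non-real pole with $-\gamma_0/2<\Re s<\gamma_+/2$, the conclusion also holds with this $k$ and $u=1/(2k)$.*

*(ii) Assume also (A2). For every $u>\kappa$ and every $\epsilon>0$,*

$$n^u\mathcal L_n(\epsilon)\to\infty,\qquad \inf_{\widetilde\theta}\sup_{(\theta',F')\in V_\epsilon}\mathbb P_{\theta',F'}\big(|\widetilde\theta-\theta'|>n^{-u}\big)\to1 .$$

*In particular, under (A1) and (A2), both the lower and the upper limit in $n$ of $-\log\mathcal L_n(\epsilon)/\log n$ tend to $\kappa$ as $\epsilon\to0$.*

For classes defined by tail bounds alone, the procedure does not need to know the class.

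**Proposition 2.3.** *Let $\widehat C_n^{\,\mathrm{all}}$ be defined by (2.4), with $F'$ ranging over all laws on $(0,\infty)$. It has coverage at least $1-\alpha$ whatever the law of $X$. If $\mathcal J=\emptyset$ and (A1) holds, it satisfies the conclusion of Theorem 2.2(i) for every $0<u<\kappa$.*

**2.4. Which noise levels can be estimated?**

**Corollary 2.4.** *Let $F\in\mathcal F_B$.*

*(i) Let $U=1+a\xi$, with $|\xi|\le1$ and $\xi$ nondegenerate. For every $a$, there is a non-real $s_0$ such that $\Phi_a(s_0)=0\neq\partial_a\Phi_a(s_0)$. As soon as $S$ contains $s_0$,*

$$\kappa\ge\frac{\rho(s_0)}{1+\operatorname{ord}_{s_0}M_F}>0 .$$

*(ii) Let $U$ be uniform on $[1-a,1+a]$, and put $t_a=\pi/\operatorname{artanh}a$. If $\gamma\le1$, then $\kappa=0$. If $\gamma>1$, then*

$$\kappa=\frac1m\min\Big\{\frac12,\frac{\gamma-1}{2\gamma-\gamma_0}\Big\},\qquad m=1+\min_{l\ge1}\operatorname{ord}_{-1+ilt_a}M_F .$$

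*(iii) Let $U=e^{\theta\zeta}$, with $\zeta$ as in Proposition 2.1(iii). Then*

$$\kappa=\sup_{s\in S:\ \Phi_\theta(s)=0}\ \frac{\rho(s)}{1+\operatorname{ord}_sM_F}.$$

*If $\zeta$ is Gaussian, $\kappa$ is always zero. Otherwise $\kappa>0$ for every $F\in\mathcal F_B$, provided that $\gamma$ and $\gamma_+$ exceed a threshold depending only on $\theta$ and the law of $\zeta$.*

Thus, within this light-tailed class of errors, the absence of a polynomial rate for a Gaussian noise level is an exception.

**2.5. Case of several parameters.** Let $\Theta$ be open in a Euclidean space, and read (A1) and (A2) for all partial derivatives. Let $\omega$ be a nonconstant analytic arc with $\omega(0)=\theta$. Define the integer $\nu(\omega)$ by $|\omega(\delta)-\theta|\asymp|\delta|^{\nu(\omega)}$. Let $\kappa_\omega$ be the exponent (1.3) of the family $\delta\mapsto\Phi_{\omega(\delta)}$ at $\delta=0$, and set

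$$\kappa=\inf_\omega\nu(\omega)\kappa_\omega .$$

For a real parameter, this agrees with (1.3).

We call $F\in\mathcal F_B$ *regular* if $\log X$ has a $C^\infty$ density $p$ with the following properties.

- The function $p(z)-\sum_{j\in\mathcal J}jc_je^{jz}$ and each of its derivatives are $O(e^{\gamma z})$ at $-\infty$.
- The function $p$ and each of its derivatives are $O(e^{-\gamma_+z})$ at $+\infty$.
- For each $\tau>0$, there is $C_\tau$ such that $1/p(z)\le C_\tau(e^{-(\gamma_0+\tau)z}+e^{(\gamma_++\tau)z})$ for all $z$.

**Theorem 2.5.** *Assume (A1), and let $F\in\mathcal F_B$.*

*(i) For $0<u<\kappa$, there is $\epsilon>0$ such that, under $P_{\theta,F}$,*

$$\sup\{|\theta'-\theta|:\ \theta'\in\widehat C_n,\ |\theta'-\theta|<\epsilon\}=O_{\mathbb P}(n^{-u}).$$

*(ii) Assume (A2), let $F$ be regular and let $u>\kappa$. There are $\theta_n\to\theta$, with $n^u|\theta_n-\theta|\to\infty$, such that every confidence set with coverage $1-\alpha$ on a fixed $V_\epsilon$ contains $\theta_n$ with probability at least $1-\alpha-o(1)$ under $P_{\theta,F}$.*

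At a regular law, the exponent therefore cannot be improved even at the single point $(\theta,F)$.

## 3. Density and survival function under uniform noise of unknown level

Let $U$ be uniform on $[1-a,1+a]$, with $a\in[a_0,a_1]$ and $0<a_0<a_1<1$. Put $\mathcal T=[t_-,t_+]=[t_{a_1},t_{a_0}]$. For an integer $\beta\ge1$ and $B,c>0$, let $\mathcal D$ be the set of densities $f\in C^\beta[0,\infty)$ such that

$$|f^{(j)}(x)|\le B(1+x)^{-4}\quad(0\le j\le\beta),\qquad \min_{t\in\mathcal T}|M_F(-1+it)|\ge c. \tag{3.1}$$

Here $M_F$ is the continuation (2.1) with $\mathcal J=\{1,\dots,\beta\}$ and $\gamma=\beta+1$. The second condition removes the ambiguity described in the introduction.

**3.1. Estimation of the level.** For $t\in\mathcal T$, let $\Psi_t(v)=v^{-1+it}$ when $v>1$. On $[0,1]$, let $\Psi_t$ be the polynomial of degree less than $\beta$ determined by

$$\int_0^1v^j\Psi_t(v)dv=\frac1{j+it},\qquad 0\le j<\beta .$$

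With $h=n^{-1/(2\beta+1)}$ and $c'=2c/t_+^2$, define

$$\widehat N(t)=\frac{h^{-1+it}}n\sum_{l=1}^n\Psi_t\Big(\frac{Y_l}h\Big),\qquad \Lambda(t)=|\widehat N(t)|+\max_{t'\in\mathcal T}\big(c'\operatorname{dist}(t',t\mathbb Z)-|\widehat N(t')|\big)_+ .$$

Let $\widehat t$ be the smallest minimizer of $\Lambda$ on $\mathcal T$, and set $\widehat a=\tanh(\pi/\widehat t\,)$. The first term of $\Lambda$ looks for a zero. The second selects the fundamental zero rather than one of its multiples.

**3.2. Estimation of the signal.** We use the inversion formulas of Comte and Dion [2016]. With $f_Y$ the density of $Y$, let

$$g(y)=-yf_Y'(y)=\frac1{2a}\Big[f\Big(\frac y{1+a}\Big)-f\Big(\frac y{1-a}\Big)\Big],\qquad \overline G(y)=\int_y^\infty g=\overline F_Y(y)+yf_Y(y). \tag{3.2}$$

Put $q_k=(1+a)^{k+1}(1-a)^{-k}$. Telescoping gives $f=T_ag$ and $\overline F=\widetilde T_a\overline G$, where

$$T_a\phi(x)=2a\sum_{k\ge0}\phi(q_kx),\qquad \widetilde T_a\phi(x)=2a\sum_{k\ge0}q_k^{-1}\phi(q_kx).$$

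Both $g$ and $\overline G$ can be estimated without knowing $a$. Take $L\in C_c^\infty(0,1)$ with $\int L=1$ and $\int v^jL(v)dv=0$ for $1\le j\le\beta$. With $b=n^{-1/(2\beta+3)}$, let

$$\widehat f_Y(y)=\frac1{nb}\sum_{l=1}^nL\Big(\frac{Y_l-y}b\Big),\qquad \widehat g(y)=-y\widehat f_Y'(y),\qquad \widehat{\overline G}(y)=1-\widehat P_n(y)+y\widehat f_Y(y).$$

Our estimators are $\widehat f=T_{\widehat a}\widehat g$ and $\widehat{\overline F}=\widetilde T_{\widehat a}\widehat{\overline G}$.

**Theorem 3.1.** *Uniformly over $(a,f)\in[a_0,a_1]\times\mathcal D$,*

$$\mathbb E(\widehat a-a)^2\le Cn^{-\frac{2\beta}{2\beta+1}},\qquad \mathbb E\|\widehat f-f\|^2\le Cn^{-\frac{2\beta}{2\beta+3}},\qquad \mathbb E\|\widehat{\overline F}-\overline F\|^2\le Cn^{-\frac{2\beta}{2\beta+1}} .$$

*If $B>(\beta+3)!/2$ and $c<\min_{t\in\mathcal T}|\Gamma(it)\Gamma(4-it)|/2$, the three rates are minimax optimal, and the rate for $f$ remains optimal when $a$ is known. When $a$ is known, $\overline F$ can be estimated at the faster rate $n^{-(2\beta+2)/(2\beta+3)}$.*

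The proof gives $\|T_{\widehat a}\widetilde g-f\|\le C(\|\widetilde g-g\|+|\widehat a-a|)$ for any estimator $\widetilde g$. The Laguerre estimator of $g$ of Comte and Dion can therefore also be combined with $\widehat a$. Our $\widehat a$ uses $\beta$ and $c$, and we do not study adaptation to them.

## 4. Examples

The Mellin transform of a Gamma law has no zero. For uniform noise and large $B$, Corollary 2.4(ii) gives the following exponents.

| Class | Law of $X$ | $\kappa$ |
|---|---|---|
| $\mathcal J=\emptyset$, any $\gamma$ | Gamma of shape $\gamma$ | $\min\{1/2,(1-1/\gamma)_+\}$ |
| $\mathcal J=\{1,\dots,\beta\}$, $\gamma=\beta+1$ | Gamma of integer shape | $\beta/(2\beta+1)$ |
| $\mathcal J=\emptyset$, $\gamma=4$ | Gamma of shape 4, times $m-1$ independent copies of $U$ | $1/(2m)$ |

Two of the laws simulated by Comte and Dion lie at opposite ends of this range. For the Gamma law of shape 4, tail bounds alone give the local rate $n^{-1/2}$. For the exponential law, tail bounds give no polynomial rate, but smoothness at the origin restores one.

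The last row concerns data that were already masked at the same level. The loss comes from multiple zeros, and resembles the singular rates for finite mixtures of Heinrich and Kahn [2018].

For data protection, Theorem 3.1 shows that withholding $a$ does not keep it secret: under (3.1), it can be recovered from a large released file.

## 5. Proofs

If $X\sim F$ and $V>0$ is independent of $X$, the distribution function of $XV$ is $\mathbb EF(x/V)$. Consequently

$$[\text{law of }XV]\le[F]\max_{-\gamma\le v\le\gamma_+}\mathbb EV^v. \tag{5.1}$$

Under (A1), $[P_{\theta',F'}]$ is thus bounded for $F'\in\mathcal F_B$ and $\theta'$ near $\theta$. By analytic continuation, the transform of $P_{\theta',F'}$ is $M_{F'}\Phi_{\theta'}$ on $S$.

**5.1. Proof of Proposition 2.1.** Assumption (A1) follows in (i) and (iii) by differentiation under the expectation, which remains valid for complex parameters close to $\Theta$.

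*Proof of (ii).* Let $C_0=\sup_S|\Phi_\theta|$. The function $w=\log(C_0/|\Phi_\theta|)$ is nonnegative and superharmonic on $S$. Chaining the mean value inequality along finitely many overlapping discs gives

$$\iint_{I+i[t-1,t+1]}w\le C\min_{|v|\le A}w(i(t+v)),$$

with $C$ independent of $t$. The right side is $O(\log|t|)$ by (2.2). Together with the polynomial bounds in (A1), this gives (A2).

If $\xi$ has a piecewise polynomial density, integration by parts gives $\Phi_a(it)=t^{-m}(T(t)+O(1/t))$ for some $m\ge1$ and some nonzero trigonometric sum $T$. The mean of $|T|^2$ over intervals of a sufficiently large fixed length is bounded below. This proves (2.2).

*Proof of (A2) in (iii).* The function $\Phi(s)=\mathbb Ee^{s\zeta}$ and its derivatives are entire, of finite order, and not identically zero. Let $\phi$ be one of them, with nonzero zeros $z_l$. Hadamard's factorization gives, for a large integer $N$,

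$$\frac{\phi'(s)}{\phi(s)}=\text{polynomial}+\frac{\operatorname{ord}_0\phi}s+\sum_l\frac{s^N}{z_l^N(s-z_l)},\qquad\sum_l|z_l|^{-N}<\infty .$$

The integral of $|s-z_l|^{-1}$ over a rectangle of fixed size is uniformly bounded. Hence the integral of $|\phi'/\phi|$ over a vertical translate of such a rectangle grows polynomially with its height $t$. By Jensen's inequality, that of $\log^+|\phi'/\phi|$ is $O(\log|t|)$. It remains to write

$$\frac{\partial_\theta^j\Phi_\theta(s)}{\Phi_\theta(s)}=s^j\prod_{l<j}\frac{\Phi^{(l+1)}(\theta s)}{\Phi^{(l)}(\theta s)}.\qquad\square$$

**5.2. Stability of the continued Mellin transform.**

**Lemma 5.1.** *Let $\mathcal K\subset S\setminus\mathbb R$ be compact, and let $0<r\le1/2$ satisfy $r<\min_{\mathcal K}\rho^*$. For laws with $[Q],[Q']\le B'$,*

$$\sup_{\mathcal K}|M_Q-M_{Q'}|\le C\,d(Q,Q')^{2r},$$

*where $C$ does not depend on $Q,Q'$.*

*Proof.* Let $\eta=d(Q,Q')$. The transforms are bounded on $\mathcal K$ by (2.1), so we may assume $0<\eta\le1$. Write

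$$\Delta(x)=Q(x)-Q'(x)=\sum_{j\in\mathcal J}e_jx^j+R(x),\qquad |R(x)|\le2B'x^\gamma .$$

Since $Q(x)+Q'(x)\le Cx^{\gamma_0}$ on $(0,1]$,

$$\int_0^1\frac{\Delta(x)^2}{x^{\gamma_0}(1+\log^2x)}\frac{dx}x\le C\eta^2. \tag{5.2}$$

Put $h=\eta^{2/\sigma}$, so that $\eta h^{\gamma_0/2}=h^\gamma$, and let $\ell=1+|\log h|$. By (5.2), the $\mathbb L^2[1/2,1]$ norm of $\Delta(h\,\cdot)$ is at most $Ch^\gamma\ell$. The same is then true of $v\mapsto\sum_je_jh^jv^j$. Equivalence of norms in finite dimension gives $|e_j|h^j\le Ch^\gamma\ell$.

The last two terms of (2.1) contribute to $M_Q(s)-M_{Q'}(s)$ the quantity

$$-s\Big(\int_h^1x^{s-1}\Delta(x)dx+\int_0^hx^{s-1}R(x)dx+\sum_je_j\frac{h^{s+j}}{s+j}\Big).$$

The second and third terms are $O(h^{\gamma+\Re s}\ell)=O(\eta^{2r})$, because $\gamma+\Re s>r\sigma$ on $\mathcal K$. For the same reason, $2\Re s+\gamma_0\ge(2r-1)\sigma+\tau$ on $\mathcal K$ for some $\tau>0$. By (5.2), the Cauchy–Schwarz inequality and $2r-1\le0$, the first term is at most

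$$C\eta\Big(\int_h^1x^{2\Re s+\gamma_0}(1+\log^2x)\frac{dx}x\Big)^{1/2}\le C\eta\,h^{(2r-1)\sigma/2}=C\eta^{2r}.$$

The integral over $[1,\infty)$ in (2.1) is bounded in the same way after the change $x\mapsto1/x$. There is then no polynomial part, and $\gamma,\gamma_0,\sigma$ are all replaced by $\gamma_+$. $\square$

**5.3. Proof of Theorem 2.2(i).** Let $P=P_{\theta,F}$, let $s_0\in S$ be a zero of $\Phi_\theta$, and let $0<r\le1/2$ satisfy $r<\rho^*(s_0)$. Choose a closed disc $D\subset S\setminus\mathbb R$ centred at $s_0$, containing no other zero, on which $\rho^*>r$. For $\theta'$ near $\theta$, the function $|\Phi_{\theta'}|$ is bounded below on $\partial D$. For $j\ge0$, define

$$W_{s_0,j}(\theta',Q)=\frac1{2\pi i}\oint_{\partial D}(s-s_0)^j\frac{M_Q(s)}{\Phi_{\theta'}(s)}ds .$$

If $Q\in\mathcal M_{\theta'}$, the integrand extends holomorphically to $D$ and the integral vanishes. Lemma 5.1 therefore gives, for $[Q]\le B'$,

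$$|W_{s_0,j}(\theta',Q)|\le C\,d(Q,\mathcal M_{\theta'})^{2r}. \tag{5.3}$$

On the other hand, (1.2) gives

$$W_{s_0,j}(\theta+\delta,P)=\sum_{k\ge1}\delta^k\operatorname{Res}_{s_0}\big[(s-s_0)^jH_k(s)\big]. \tag{5.4}$$

Now let $s_0$ be a non-real pole of $H_k$ with $ku<\rho(s_0)$, or a pole as in the last sentence of (i). In both cases $r=ku$ is admissible. Choose $j$ such that the coefficient of $\delta^k$ in (5.4) is nonzero. For a suitable $\lambda\in\mathbb C$, the real function $\phi_Q=\Re(\lambda W_{s_0,j}(\cdot,Q))$ satisfies $\phi_P^{(k)}(\theta)=2$.

As $\epsilon\to0$, the laws $Q$ of $Y$ arising from $V_\epsilon$ converge weakly to $P$. By Lemma 5.1, $M_Q\to M_P$ uniformly on $\partial D$. For small $\epsilon$, it follows that $\phi_Q^{(k)}\ge1$ on $(\theta-\epsilon,\theta+\epsilon)$ for all these laws.

Suppose that $|\phi_Q|\le t$ at $k+1$ points of this interval with mutual distances at least $\ell$. Their divided difference is at least $1/k!$ and at most $(k+1)t/\ell^k$. Hence $\{|\phi_Q|\le t\}$ is covered by $k$ intervals of length $Ct^{1/k}$.

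Let $Q$ be the true law. Every $\theta'\in\widehat C_n$ satisfies

$$d(Q,\mathcal M_{\theta'})\le\eta_n:=d(Q,\widehat P_n)+(n\alpha)^{-1/2}. \tag{5.5}$$

By (5.3), we may take $t=C\eta_n^{2ku}$, and so $\ell_n=C\eta_n^{2u}$. Finally $\mathbb E\eta_n^{2u}\le Cn^{-u}$, by (2.3) and Jensen's inequality. $\square$

**5.4. Proof of Proposition 2.3.** Coverage follows from (2.3). It suffices to extend (5.3) to unrestricted signal laws when $r<\min_D\rho$.

Let $w(z)=\min(e^{\gamma z},e^{-\gamma_+z})$. For a law $Q$, write $T_Q(z)=Q(e^z)$ if $z<0$, and $T_Q(z)=\overline Q(e^z)$ if $z\ge0$. Suppose that $[Q]\le B'$ and $d(Q,Q')\le\eta$, where $Q'=P_{\theta',F'}$ and $F'$ is arbitrary. Since $W_{s_0,j}$ is bounded, only small $\eta>0$ matters. For $z\ge1$, monotonicity gives

$$T_{Q'}(z)\le\int_{z-1}^zT_{Q'}\le2\int_{z-1}^zT_Q+2\pi(1+z^2)\eta^2\le C(1+z^2)(w(z)+\eta^2).$$

The final bound holds for $z\le-1$ by symmetry, and trivially for $|z|\le1$. There is $z_0$ such that $\mathbb P(|\log U|\le z_0)\ge1/2$ for all $\theta'$ near $\theta$. Hence $T_{F'}$ obeys the same bound, with a larger constant.

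Let $F''$ be $F'$ conditioned on $\{w(\log X)\ge\eta^2\}$. The discarded mass is at most $C\eta^2\log^2\eta$, and $T_{F''}\le C(1+z^2)w$. Moreover, $d^2$ is at most twice the total variation distance. For each $\lambda\in(0,1)$, we obtain

$$T_{F''}\le C_\lambda w^\lambda,\qquad d(Q,P_{\theta',F''})\le C_\lambda\eta^\lambda .$$

For $\lambda$ close to 1, apply Lemma 5.1 with indices $\lambda\gamma,\lambda\gamma_+$ and exponent $r/\lambda$. Since $W_{s_0,j}(\theta',P_{\theta',F''})=0$, this yields $|W_{s_0,j}(\theta',Q)|\le C\eta^{2r}$. $\square$

**5.5. Construction of alternatives.** We invert a partial sum of (1.2) and cut off its inadmissible tails. Cutting a perturbation in the tail is a classical device, see Hall and Welsh [1984].

**Lemma 5.2.** *Assume (A1) and (A2). Let $F\in\mathcal F_B$ be regular, and let $u>\kappa(\theta,F)$. For small $\delta$, there are laws $F_\delta\in\mathcal F_B$ such that, as $\delta\to0$,*

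$$d(F_\delta,F)\to0,\qquad \chi^2(P_{\theta+\delta,F_\delta},P_{\theta,F})=o(|\delta|^{1/u}).$$

*Proof.* Put $\eta=|\delta|^{1/(2u)}$ and $K=\lfloor1/(2u)\rfloor$. Sums over $1\le k\le K$ may be empty. For $v\in(\kappa,u)$ and $1\le k\le K$, we have $kv<1/2$, so that

$$\lambda_k:=\gamma-kv\sigma>\gamma_0/2,\qquad \mu_k:=(1-kv)\gamma_+>\gamma_+/2 .$$

Choose $v$ so that no $\lambda_k$ belongs to $\mathcal J$.

*Step 1: inversion of $H_k$.* On the strip $-\lambda_k\le\Re s\le\mu_k$, we have $\rho(s)\ge kv>k\kappa$. Therefore $H_k$ has no non-real pole in a slightly wider strip.

The function $M_F(s)\prod_j(s+j)$ is the Laplace transform of $\prod_j(j-\partial_z)p$. By regularity, all derivatives of this last function are $O(\min(e^{\gamma z},e^{-\gamma_+z}))$. So $M_F$ decreases faster than any power of $|\Im s|$ on closed substrips of $S$.

The ratio $H_k/M_F$ is a polynomial in the functions $\partial_\theta^j\Phi_\theta/\Phi_\theta$. Let $D_s$ be a disc of small fixed radius centred at $s$. Subharmonicity of $\log|H_k|$ and (A2) give

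$$\log|H_k(s)|\le\log\sup_{D_s}|M_F|+C\log|\Im s|$$

for $-\lambda_k\le\Re s\le\mu_k$ and $|\Im s|$ large. Thus $H_k$ also decreases faster than any power on this strip.

Define the real function $p_k(z)=(2\pi)^{-1}\int e^{-itz}H_k(it)dt$. Moving the line of integration to either side gives

$$|p_k(z)|\le Ce^{-\mu_kz},\qquad p_k=\pi_k+r_k,\qquad |r_k(z)|\le Ce^{\lambda_kz},$$

where $\pi_k$ is a linear combination of the $e^{jz}$ with $j\in\mathcal J$, $j<\lambda_k$. The Laplace transform of $p_k$ is $H_k$ on $-\min(\gamma_0,\lambda_k)<\Re s<\mu_k$. Since $\Phi_{\theta'}(0)=1$ for all $\theta'$, we have $\int p_k=H_k(0)=0$.

*Step 2: truncation.* Define $z_-<0<z_+$ by $e^{\sigma z_-}=e^{-\gamma_+z_+}=\eta^2$, and set

$$e_\delta=\sum_{k=1}^K\delta^k\big(r_k\mathbf 1_{z<z_-}+p_k\mathbf 1_{z>z_+}\big),\qquad m_\delta=\int e_\delta,\qquad p_\delta=(1+m_\delta)p+\sum_{k=1}^K\delta^kp_k-e_\delta .$$

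Then $\int p_\delta=1$. Fix $0<\tau<(u-v)\min(\sigma,\gamma_+)$. Take it so small that $(\gamma_0+\tau)/2$ is less than $\gamma_0$ and all $\lambda_k$, and $(\gamma_++\tau)/2$ is less than $\gamma_+$ and all $\mu_k$. Let

$$\|\phi\|_*^2=\int\phi(z)^2\big(e^{-(\gamma_0+\tau)z}+e^{(\gamma_++\tau)z}\big)dz .$$

We have $2\lambda_k-\gamma_0=(1-2kv)\sigma$ and $2\mu_k-\gamma_+=(1-2kv)\gamma_+$. Hence

$$\|e_\delta\|_*^2\le C\sum_{k=1}^K\eta^{2+4k(u-v)}\big(\eta^{-2\tau/\sigma}+\eta^{-2\tau/\gamma_+}\big)=o(\eta^2). \tag{5.6}$$

The Cauchy–Schwarz inequality gives $m_\delta=o(\eta)$.

*Step 3: admissibility.* The retained terms satisfy

$$|\delta^kr_k(z)|\le C\eta^{2(u-v)}e^{\gamma z}\ \text{ on }[z_-,0],\qquad |\delta^kp_k(z)|\le C\eta^{2(u-v)}e^{-\gamma_+z}\ \text{ on }[0,z_+]. \tag{5.7}$$

On these intervals, $p$ is bounded below by constant multiples of $\eta^{2\tau/\sigma}e^{\gamma z}$ and $\eta^{2\tau/\gamma_+}e^{-\gamma_+z}$ respectively. So the terms in (5.7) are $o(p)$ uniformly.

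If $\mathcal J\ne\emptyset$, regularity forces $c_{\gamma_0}>0$. Then $|\delta^k\pi_k|\le C|\delta|p$ on $(-\infty,0]$. In all cases $p_\delta/p\to1$ uniformly. For small $\delta$, the function $p_\delta$ is therefore the density of $\log X$ under a law $F_\delta$, and $d(F_\delta,F)\to0$.

For $z\le0$, the difference $p_\delta-p$ is a combination of the $e^{jz}$ with coefficients $o(1)$, plus a term bounded by $o(1)e^{\gamma z}$. For $z\ge0$, it is bounded by $o(1)e^{-\gamma_+z}$. Integration gives $[F_\delta]\to[F]<B$.

*Step 4: distance.* Let $D_\delta$ be the difference between the densities of $\log Y$ under $(\theta+\delta,F_\delta)$ and $(\theta,F)$. Its Laplace transform is

$$R_\delta(s)+\Phi_{\theta+\delta}(s)\int e^{sz}(m_\delta p-e_\delta)(z)dz,\qquad R_\delta=\Phi_{\theta+\delta}\sum_{k=0}^K\delta^kH_k-\Phi_\theta M_F .$$

By (1.2), the derivatives of $R_\delta$ in $\delta$ of order at most $K$ vanish at $\delta=0$. Consider the lines $\Re s=-(\gamma_0+\tau)/2$ and $\Re s=(\gamma_++\tau)/2$. On them, $\Phi_{\theta+\delta}$ is bounded. Taylor's formula, (A1) and Step 1 give

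$$|R_\delta(s)|\le C|\delta|^{K+1}/(1+|s|).$$

Also $|\delta|^{K+1}=o(\eta)$, since $2u(K+1)>1$. Plancherel's formula on the two lines and (5.6) yield $\|D_\delta\|_*=o(\eta)$.

The density of $\log Y$ under $(\theta,F)$ inherits the lower bound assumed for $p$. Hence $\chi^2\le C\|D_\delta\|_*^2=o(\eta^2)$. $\square$

**Lemma 5.3.** *Assume (A1). Every $F\in\mathcal F_B$ is a weak limit of regular laws $F^\circ\in\mathcal F_B$ with $\kappa(\theta,F^\circ)\le\kappa(\theta,F)$.*

*Proof.* Suppose first that $\mathcal J\neq\emptyset$ and $c_{\gamma_0}=0$. Multiply $X$ by an independent variable with distribution function $x^{\gamma_0}$ on $[0,1]$. The product has distribution function

$$x^{\gamma_0}\mathbb EX^{-\gamma_0}-\gamma_0x^{\gamma_0}\int_0^xF(t)t^{-\gamma_0-1}dt .$$

This law has finite $[\,\cdot\,]$ and a positive coefficient of $x^{\gamma_0}$. Mixing it into $F$ with a small weight, we may assume that $c_{\gamma_0}>0$ whenever $\mathcal J\ne\emptyset$.

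Let $k_0$ be the density proportional to $(1+z^2)^{-1}(e^{-\gamma z}+e^{\gamma_+z})^{-1}$. Let $k_\tau$ be the mixture of $\mathcal N(0,\tau)$ and $k_0$ with weights $1-\tau$ and $\tau$. Let $F^\circ$ be the law of $XV$, where $V$ is independent of $X$ and $\log V$ has density $k_\tau$. As $\tau\to0$, we have $F^\circ\to F$ weakly, and $\limsup[F^\circ]\le[F]$ by (5.1).

Every derivative of $k_\tau$ is integrable against $e^{-\gamma z}+e^{\gamma_+z}$. Differentiating

$$F^\circ(e^z)=\int F(e^t)k_\tau(z-t)dt$$

therefore gives the first two regularity conditions. The third follows from the component $k_0$, and from $c_{\gamma_0}>0$ when $\mathcal J\ne\emptyset$.

Both operations multiply $M_F$, and hence every $H_k$, by a function holomorphic on $S\setminus\mathbb R$. They create no non-real pole, so $\kappa$ does not increase. $\square$

**5.6. Proof of Theorem 2.2(ii).** Take $F^\circ$ from Lemma 5.3 with $d(F^\circ,F)<\epsilon$, and take $u'\in(\kappa,u)$. Apply Lemma 5.2 to $F^\circ$ and $u'$. For large $n$ and all $|\delta|\le n^{-u'}$, the pairs $(\theta+\delta,F^\circ_\delta)$ belong to $V_\epsilon$, and their $\chi^2$ divergences from $P_{\theta,F^\circ}$ are uniformly $o(1/n)$. The laws of the whole sample are then at total variation distance $o(1)$.

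Consequently, a confidence set $\widetilde C$ with coverage $1-\alpha$ on $V_\epsilon$ contains each such $\theta+\delta$ with probability at least $1-\alpha-o(1)$ under $P_{\theta,F^\circ}$. Integrating in $\delta$,

$$\mathbb E_{\theta,F^\circ}\operatorname{Leb}(\widetilde C)\ge2(1-\alpha-o(1))\,n^{-u'}.$$

This proves the first assertion. If the second failed, the intervals $[\widetilde\theta-n^{-u},\widetilde\theta+n^{-u}]$ would have coverage bounded away from zero along a subsequence. This contradicts the last inequality, which holds for every $\alpha<1$. $\square$

**5.7. Proof of Corollary 2.4.**

*Proof of (i).* The variable $\log U$ is bounded and nondegenerate, so $\Phi_a$ has a zero $s_1$, by Appendix (a). Suppose that $s_1-j$ is a zero for every integer $j\ge0$. Then $\mathbb E[U^{s_1}\phi(1/U)]=0$ for every polynomial $\phi$, hence for every continuous $\phi$ by Weierstrass' theorem. The choice $\phi(v)=v^{s_1}$ gives a contradiction.

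So there is a zero $s_0$, necessarily non-real, with $\Phi_a(s_0-1)\neq0$. The identity

$$\partial_a\Phi_a(s)=\frac sa\big(\Phi_a(s)-\Phi_a(s-1)\big) \tag{5.8}$$

shows that $\partial_a\Phi_a(s_0)\ne0$.

The coefficient of $\delta^k$ in $\Phi_a/\Phi_{a+\delta}$ is a polynomial of degree $k$ in $1/\Phi_a$. Its coefficients are entire, and the leading one is $(-\partial_a\Phi_a)^k$. It thus has a pole of order exactly $k\operatorname{ord}_{s_0}\Phi_a$ at $s_0$. Hence $H_k$ has a pole at $s_0$ for $k=1+\operatorname{ord}_{s_0}M_F$. This number is finite because $M_F(0)=1$.

*Proof of (ii).* Here

$$\Phi_a(s)=\frac{(1+a)^{s+1}-(1-a)^{s+1}}{2a(s+1)} .$$

Its zeros are the points $-1+ilt_a$, $l\in\mathbb Z\setminus\{0\}$, and they are simple. By (5.8), $\partial_a\Phi_a$ vanishes at none of them. The computation in (i) shows that $H_k$ has a pole at such a point $s\in S$ exactly when $k>\operatorname{ord}_sM_F$. Conjugate zeros give the same contribution.

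*Proof of (iii).* Near a zero $s_0$ of order $m$ of $\Phi_\theta$, write $\mathbb Ee^{z\zeta}=(z-\theta s_0)^m\phi(z)$ with $\phi(\theta s_0)\neq0$. Then

$$\frac{\Phi_\theta(s)}{\Phi_{\theta+\delta}(s)}=\Big(1+\frac{\delta s}{\theta(s-s_0)}\Big)^{-m}\frac{\phi(\theta s)}{\phi((\theta+\delta)s)} .$$

The coefficient of $\delta^k$ has a pole of order exactly $k$ at $s_0$, which gives the formula. By Appendix (a), $\Phi_\theta$ has a zero in $\mathbb C$ unless $\zeta$ is Gaussian. $\square$

**5.8. Proof of Theorem 2.5.** Regard the functions $W_{s_0,j}(\cdot,P)$ as analytic germs at $\theta$, indexed by the zeros $s_0\in S$ of $\Phi_\theta$ and by $j\ge0$. They vanish at $\theta$, and (5.3) still holds. Applying (5.4) along an arc gives

$$\kappa_\omega=\sup_{s_0,j}\ \frac{\rho(s_0)}{\operatorname{ord}_0(W_{s_0,j}\circ\omega)}. \tag{5.9}$$

*Proof of (i).* We may assume that $u$ is rational. Choose an integer $N$ with $u+1/N<\kappa$. For $r\in N^{-1}\mathbb Z\cap(0,1/2)$, let $\mathcal I_r$ be the ideal generated by the germs with $\rho(s_0)>r$. By Appendix (b), finitely many of these germs generate it.

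Let $\mathcal A$ be the set of $\theta'\neq\theta$ near $\theta$ such that $|W(\theta')|\le|\theta'-\theta|^{r/u}$ for every such $r$ and every chosen generator $W$ of $\mathcal I_r$. This set is semianalytic.

Suppose that $\theta$ belongs to its closure. Curve selection gives an analytic arc $\omega$ with $\omega(0)=\theta$ and $\omega(\delta)\in\mathcal A$ for small $\delta>0$. Put $\nu=\nu(\omega)$. Along $\omega$, every element of $\mathcal I_r$ vanishes to order at least $\nu r/u$, and every $W_{s_0,j}$ vanishes to order at least $\nu$.

If $\rho(s_0)\le u+1/N$, the corresponding ratios in (5.9) are therefore at most $(u+1/N)/\nu$. Otherwise, take a grid point $r\in[\rho(s_0)-1/N,\rho(s_0))$. Then $r>u$, and the ratios are at most $u\rho(s_0)/(\nu r)\le(u+1/N)/\nu$. It follows that $\nu\kappa_\omega<\kappa$, a contradiction.

So, for each $\theta'\neq\theta$ near $\theta$, one of finitely many generators satisfies $|W(\theta')|>|\theta'-\theta|^{r/u}$. By (5.3),

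$$|\theta'-\theta|\le C\,d(P,\mathcal M_{\theta'})^{2u}.$$

We conclude with (5.5) and (2.3).

*Proof of (ii).* Choose $\omega$ and $u'$ with $\kappa_\omega<u'<u/\nu(\omega)$. By the chain rule, the family $\Phi_{\omega(\delta)}$ satisfies (A1), and (A2) at $\delta=0$. Apply Lemma 5.2 to it with exponent $u'$, and put $\theta_n=\omega(n^{-u'})$. The total variation argument of Section 5.6 gives the result. $\square$

**5.9. Proof of the upper bounds in Theorem 3.1.** Since $f_Y(y)=\mathbb E[U^{-1}f(y/U)]$, we have $|f_Y^{(j)}(y)|\le C(1+y)^{-4}$ for $j\le\beta$. The same bounds hold for $g$, by (3.2).

*The level.* Let $N(t)=M_F(-1+it)\Phi_a(-1+it)$. We have $|\Phi_a(-1+it)|=|\sin(\pi t/t_a)|/(at)$, so (3.1) gives

$$N(t_a)=0,\qquad |N(t)|\ge c'\operatorname{dist}(t,t_a\mathbb Z)\quad\text{for }t\in\mathcal T. \tag{5.10}$$

Expand $f_Y$ by Taylor's formula on $[0,h]$. Both the continued transform $N(t)$ and $\mathbb E\widehat N(t)$ equal

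$$\int_h^\infty y^{-1+it}f_Y(y)dy+\sum_{j<\beta}\frac{f_Y^{(j)}(0)}{j!}\frac{h^{j+it}}{j+it}+O(h^\beta),$$

uniformly on $\mathcal T$.

Let $Z(t)=h^{-it}(\widehat N(t)-\mathbb E\widehat N(t))$. The functions $\Psi_t$ and $\partial_t\Psi_t$ are bounded in $\mathbb L^2(\mathbb R^+)$, and $f_Y$ is bounded. Hence $\mathbb E|Z(t)|^2+\mathbb E|Z'(t)|^2\le C/(nh)$. Since $\sup_{\mathcal T}|Z|^2\le C\int_{\mathcal T}(|Z|^2+|Z'|^2)$, the error $\Delta=\sup_{\mathcal T}|\widehat N-N|$ satisfies

$$\mathbb E\Delta^2\le C\big(h^{2\beta}+(nh)^{-1}\big)\le Cn^{-2\beta/(2\beta+1)} .$$

By (5.10), $\Lambda(\widehat t\,)\le\Lambda(t_a)\le2\Delta$. The two terms of $\Lambda$ give respectively

$$c'\operatorname{dist}(\widehat t,t_a\mathbb Z)\le3\Delta,\qquad c'\operatorname{dist}(t_a,\widehat t\,\mathbb Z)\le3\Delta .$$

For $t\le t'$ in $\mathcal T$, we have $\operatorname{dist}(t,t'\mathbb Z)=\min(t,t'-t)\ge(t_-/t_+)(t'-t)$. Therefore $|\widehat t-t_a|\le C\Delta$, and $|\widehat a-a|\le C\Delta$.

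*The auxiliary functions.* The identity $yf_Y^{(\beta+1)}=-g^{(\beta)}-\beta f_Y^{(\beta)}$ shows that $\|yf_Y^{(\beta+1)}\|\le C$. The expectation of $\widehat f_Y(y)$ is $\int_0^1L(v)f_Y(y+bv)dv$. Taylor's formula with integral remainder and the inequality $y\le y+bv$ bound the $\mathbb L^2$ biases of $\widehat g$ and $\widehat{\overline G}$ by $Cb^\beta$ and $Cb^{\beta+1}$.

The kernel vanishes unless $y\le Y_l$. So the integrated variances are at most $C\mathbb EY^2/(nb^3)$ and $C(\mathbb EY/n+\mathbb EY^2/(nb))$. Thus

$$\mathbb E\|\widehat g-g\|^2\le Cn^{-\frac{2\beta}{2\beta+3}},\qquad \mathbb E\|\widehat{\overline G}-\overline G\|^2\le Cn^{-\frac{2\beta+2}{2\beta+3}}. \tag{5.11}$$

*Inversion.* We have $\|\phi(q_k\,\cdot)\|=q_k^{-1/2}\|\phi\|$ and $|\partial_a\log q_k|\le C(k+1)$. The series $\sum_k(k+1)q_k^{-1/2}$ converges uniformly on $[a_0,a_1]$. It follows that

$$\|T_a\phi\|\le C\|\phi\|,\qquad \|T_a\phi-T_{a'}\phi\|\le C|a-a'|\big(\|\phi\|+\|y\phi'\|\big),$$

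and likewise for $\widetilde T_a$. Applying the second bound to $g$ and to $\overline G$ gives

$$\|\widehat f-f\|\le C\big(\|\widehat g-g\|+|\widehat a-a|\big),\qquad \|\widehat{\overline F}-\overline F\|\le C\big(\|\widehat{\overline G}-\overline G\|+|\widehat a-a|\big).$$

All the upper bounds follow from (5.11), including the one for known $a$. $\square$

**5.10. Proof of the lower bounds in Theorem 3.1.** Let $f_0(x)=3(1+x)^{-4}$. Its Mellin transform is $\Gamma(1+s)\Gamma(3-s)/2$, so it satisfies (3.1) with a smaller $B$ and a larger $c$. Write

$$A_a\phi(y)=\frac1{2a}\int_{y/(1+a)}^{y/(1-a)}\phi(x)\frac{dx}x$$

for the operator that maps $f$ to $f_Y$. Note that $A_af_0(y)\asymp(1+y)^{-4}$.

*The level.* Take $a=a_0$ and $a'=a+\delta$, where $\delta=\tau h^\beta$ and $\tau>0$ is a small constant. Let $g_a$ and $\overline G_a$ be the functions (3.2) associated with $(a,f_0)$. They satisfy $g_a(0)=g_{a'}(0)=0$ and, for each $j$,

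$$|(y\partial_y)^j(g_a-g_{a'})(y)|\le C\delta\,y(1+y)^{-5}.$$

Put $\varphi=T_{a'}(g_a-g_{a'})$. Since $\sum_kq_kx(1+q_kx)^{-5}\le C(1+x)^{-4}$,

$$|\varphi^{(j)}(x)|\le C\delta\,x^{-j}(1+x)^{-4},\qquad 0\le j\le\beta. \tag{5.12}$$

The function $\widetilde f=f_0+\varphi$ equals $T_{a'}g_a$. Telescoping shows that $-y(A_{a'}\widetilde f)'=g_a$. The functions $A_{a'}\widetilde f$ and $A_af_0$ have the same derivative and vanish at infinity, so they are equal. In particular $\int\varphi=0$.

Thus $\widetilde f$ imitates the data exactly, but it need not be smooth at zero. Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define

$$\varphi_h(x)=\varphi(x)\chi(x/h),\qquad \mu=\int\varphi_h=O(\delta h),\qquad f_1=(1-\mu)f_0+\varphi_h .$$

By (5.12), $f_1$ is a density for large $n$, and $|\varphi_h^{(j)}|\le C\tau(1+x)^{-4}$ for $j\le\beta$. The transform at $-1+it$ changes by $O(\delta|\log h|)$. Hence $f_1\in\mathcal D$ for small $\tau$ and large $n$. Moreover,

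$$|A_{a'}f_1-A_af_0|(y)=|A_{a'}(f_1-\widetilde f)|(y)\le C\delta h(1+y)^{-4}+C\delta\mathbf 1_{y\le4h}.$$

The $\chi^2$ divergence is therefore at most $C\delta^2h\le C/n$. Appendix (c) gives a lower bound of order $\delta^2\asymp n^{-2\beta/(2\beta+1)}$ for $a$.

*The survival function.* Consider the map

$$\phi\mapsto\frac1{2a'}\Big[(1+a')\phi\Big(\frac{\cdot}{1+a'}\Big)-(1-a')\phi\Big(\frac\cdot{1-a'}\Big)\Big].$$

It is uniformly bounded on $\mathbb L^2(\mathbb R^+)$. It sends the survival functions of $\widetilde f$ and $f_0$ to $\overline G_a$ and $\overline G_{a'}$ respectively.

Since $g_a'(0)=12/(1-a^2)$, the function $\partial_a\overline G_a$ is not identically zero. Fatou's lemma gives $\liminf_{\delta\to0}\|\overline G_a-\overline G_{a'}\|/\delta>0$. The survival functions of $\widetilde f$ and $f_0$ are thus at distance at least a constant multiple of $\delta$. Those of $f_1$ and $\widetilde f$ are at distance $O(\delta h)$. The same two hypotheses $(a,f_0)$ and $(a',f_1)$ therefore give the lower bound of order $\delta^2$.

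*The density.* Fix $a$. Take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=\int v\psi(v)dv=0$, and put

$$\psi_j(x)=\tau b^\beta x\,\psi\Big(\frac{x-1}b-j\Big),\qquad 0\le j<\lfloor1/b\rfloor .$$

These functions have disjoint supports and integral zero. For small $\tau$ and large $n$, all the functions $f_0+\sum_je_j\psi_j$ with $e_j\in\{0,1\}$ belong to $\mathcal D$.

The function $A_a\psi_j$ is $O(b^{\beta+1})$. It vanishes unless $y/(1+a)$ or $y/(1-a)$ lies in $[1+jb,1+(j+1)b]$, which confines $y$ to a subset of $[0,4]$ of measure $O(b)$. Neighbouring hypotheses thus have $\chi^2$ divergence at most $Cb^{2\beta+3}=C/n$. Since $\|\psi_j\|^2\asymp b^{2\beta+1}$, Appendix (c) gives a lower bound of order $b^{2\beta}=n^{-2\beta/(2\beta+3)}$. $\square$

## Appendix

We have used the following classical results.

**(a) Hadamard–Marcinkiewicz.** If a moment generating function is entire, of finite order and without zeros, the law is Gaussian or degenerate (Lukacs [1970]).

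**(b) Analytic germs.** The ring of convergent power series in finitely many variables is Noetherian. If $\theta$ lies in the closure of a semianalytic set $\mathcal A$, there is an analytic arc $\omega$ with $\omega(0)=\theta$ and $\omega(\delta)\in\mathcal A$ for small $\delta>0$ (Łojasiewicz [1965]).

**(c) Le Cam and Assouad.** Suppose that two laws of one observation have $\chi^2$ divergence at most $C/n$. Then the maximal quadratic risk of any estimator based on $n$ observations is at least a constant multiple of the squared distance between the two targets. If this divergence bound holds along all edges of a hypercube $f_0+\sum_je_j\psi_j$ with orthogonal $\psi_j$, the maximal $\mathbb L^2$ risk is at least a constant multiple of $\sum_j\|\psi_j\|^2$. The constants depend only on $C$ (Tsybakov [2009], Chapter 2).
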